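# Critical time and order of the dynamical phase transition in short-range Ising relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rare relaxation pathways of the nearest-neighbor Ising model in a box of side $L$ in dimension $d\ge2$. The system is quenched from any positive subcritical temperature to any supercritical one, and evolves by monotone, reversible single-spin dynamics. We prove that the transition between pathways ending at zero magnetization, known from mean-field theory, does not occur at any finite time as $L\to\infty$. For free boundaries it occurs at $t_\text{c}\sim(\log L)/(2\lambda)$, where $\lambda$ is the relaxation rate, and it is of first order. Around this time, the rate function has exactly the form of the minimal work for steering one colloid past an obstacle. On the square lattice with free boundaries we determine the threshold explicitly.

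---

***Introduction.*** A relaxing system can reach an unlikely state in two ways. It can start from an unlikely initial condition, or it can start from a typical one and be carried along by an unlikely realization of the noise. The cheaper option may change abruptly with the available time. Such a change is called a finite-time dynamical phase transition (FTDPT) [1]. It is well understood in the Curie–Weiss model, where the rate function of the magnetization acquires a kink at a finite critical time [1,2].

Meibohm, Monter, Loos and Bechinger recently related FTDPTs to optimal control [3,4]. They considered a particle with friction $\gamma$ that is dragged from $y$ for a time $t_f$ and then pays a mean penalty $V$. The minimal work is
$$
\mathscr W_\alpha(y)=\min_u\big[\alpha\,(y-u)^2+V(u)\big],\qquad \alpha=\gamma/t_f. \tag{1}
$$
They showed that a function of this form is also the weak-noise rate function of a freely relaxing particle, and they measured both. This correspondence concerns a single degree of freedom.

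For systems with short-range interactions, the existence and nature of the FTDPT have been studied by approximations and simulations. Blom and Godec obtained a finite critical time in the Bethe–Guggenheim approximation [5]. Vadakkayil, Esposito and Meibohm simulated the square lattice and analyzed the transition as a critical point. They reported non-Ising exponents for initial states below the critical temperature, and asked what happens for $d>2$ [6]. The closest rigorous result is the loss of the Gibbs property at finite times [7], which concerns conditioning on microscopic spin patterns rather than on the magnetization.

Here we solve the problem for disordering quenches of the nearest-neighbor ferromagnet in every dimension $d\ge2$. We show that the critical time diverges logarithmically with the system size. For free boundaries, we show that the transition is discontinuous and that the rate function converges to Eq. (1). The obstacle is the free energy of domain walls, and the control duration grows exponentially with physical time. The mechanism is a competition between a surface cost and Gaussian bulk fluctuations, as in equilibrium droplet formation [8]. The main task is to control the interacting dynamics from phase-separated initial states, arbitrarily close to the critical temperature on either side. This is done in the Supplemental Material (SM).

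***Relaxation problem.*** Consider spins $\sigma(x)=\pm1$ on $\Lambda=\{1,\dots,L\}^d$, with $d\ge2$, $L$ even, $N=L^d$, and free or periodic boundaries. We fix inverse temperatures
$$0\le\beta<\beta_\text{c}<\beta_0<\infty .$$
The initial configuration $\sigma_0$ has the Gibbs distribution $\mu_L\propto\exp[\beta_0\sum_{\langle x,x'\rangle}\sigma(x)\sigma(x')]$.

After the quench, each site is updated at unit rate. A spin $s$ whose neighbors sum to $h$ is set to $+1$ with probability $p(s,h)\in(0,1)$, and to $-1$ otherwise. We assume that $p$ is nondecreasing in both arguments and obeys spin-flip symmetry and detailed balance,
$$
p(-s,-h)=1-p(s,h),\qquad p(-1,h)=e^{2\beta h}\,[1-p(1,h)].
$$
This includes the heat-bath rule $p=(1+e^{-2\beta h})^{-1}$. After a change of time unit, it also includes Metropolis and Arrhenius rates.

Three properties of the infinite lattice enter our results:

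- $m_*$ is the magnetization of the plus phase $\mu^+$ at $\beta_0$.
- $m_t$ is the mean spin at time $t$ when the dynamics starts from $\mu^+$.
- $\chi=\sum_x\pi[\sigma(0)\sigma(x)]$ is the susceptibility of the Gibbs state $\pi$ at $\beta$.

In SM Sec. II we show that $m_t>0$ and
$$
m_t=e^{-\lambda t+o(t)}\qquad(t\to\infty), \tag{2}
$$
with a rate $\lambda\in(0,1]$ that does not depend on $\beta_0$.

With $M_t=\sum_{x\in\Lambda}\sigma_t(x)$, we define
$$
u=\frac{M_0}{N},\qquad y=\frac{m_*}{m_t}\frac{M_t}{N},\qquad \alpha_L=\frac{L\,m_t^2}{2\chi m_*^2}. \tag{3}
$$
As in Ref. [3], the order parameter is the initial value $|u|$ conditioned on $M_t=0$. Throughout, $L\to\infty$ and $t=t_L$ is any sequence with $0\le t\le(\log L)^2$.

***Mapping to the control problem.*** Let $P(u)$, $P(y)$ and $P(u,y)$ denote the probabilities of individual values. These values correspond to even integers $M_0,M_t\in[-N,N]$. We write $V_L(u)=-L^{1-d}\log P(u)$.

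**Theorem 1.** *Let the boundaries be free or periodic, and suppose $\alpha_L\le L^{1/20}$. Then for every $A<\infty$,*
$$
\min\{A,\,-L^{1-d}\log P(u,y)\}=\min\{A,\ \alpha_L(y-u)^2+V_L(u)\}+o(1), \tag{4}
$$
*uniformly in $u$ and $y$.*

The cutoff $A$ discards only events that are much rarer than a macroscopic domain wall. On this scale the magnetization behaves as the freely diffusing particle of Ref. [3], with noise strength $L^{1-d}$. The update rule and the final temperature enter only through $m_t$ and $\chi$.

The proof, given in SM Secs. II–IV, has two main steps. First, outside a set of negligible probability, the mean of $M_t$ given $\sigma_0$ is close to $m_tM_0/m_*$, whatever the arrangement of the domains. Second, the fluctuations about this mean are Gaussian, with the equilibrium variance $\chi N$, down to probabilities of surface order.

***Absence of a finite critical time.*** For large $\alpha_L$, the dynamical noise is too costly to compete with a domain wall.

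**Theorem 2.** *Let the boundaries be free or periodic, and suppose $\alpha_L\to\infty$. Then for every $\varepsilon>0$,*
$$
L^{1-d}\log P(|y-u|>\varepsilon)\to-\infty,\qquad P\big(|u|>\varepsilon\ \big|\ M_t=0\big)\to0. \tag{5}
$$
*By Eq. (2), this applies to every fixed $t$, and to all $t\le(1-\eta)(\log L)/(2\lambda)$ with fixed $\eta>0$.*

The proof is in SM Sec. V. The first limit shows that the surface-order rate function is only rescaled by the dynamics, so no new singularity forms. The second shows that the order parameter vanishes. Thus, for these quenches, a critical time extracted from finite lattices cannot have a finite limit as $L\to\infty$.

***First-order transition.*** We now take free boundaries. In this case it is known that $u$ satisfies a large deviation principle with speed $L^{d-1}$. For $d=2$ this is due to Ref. [9]. For $d\ge3$ it follows by contraction from Ref. [10], which applies at all $\beta_0>\beta_\text{c}$ by Ref. [11].

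The rate function $V(u)$ is infinite for $|u|>m_*$. Otherwise it is the least surface energy, in units of $k_\text{B}T$, of an interface that cuts off the volume fraction $(m_*-|u|)/(2m_*)$ of the unit cube. Positivity of the surface tension and the relative isoperimetric inequality give, for some $c_1>0$,
$$
V(\pm m_*)=0,\qquad V(0)<\infty,\qquad V(u)\ge c_1\,(m_*-|u|)^{1-1/d}\quad(|u|\le m_*). \tag{6}
$$
We define
$$
\alpha_\text{c}=\inf_{|u|<m_*}\frac{V(u)}{m_*^2-u^2}. \tag{7}
$$
By Eq. (6), $c_1/2\le\alpha_\text{c}\le V(0)/m_*^2$.

**Theorem 3.** *Let the boundaries be free, and suppose $\alpha_L\to\alpha\in[0,\infty)$.*

*(a) If $\alpha>0$ and the values $y_L$ converge to $y$, then $-L^{1-d}\log P(y_L)\to\mathscr W_\alpha(y)$, the minimal work (1) with penalty $V$.*

*(b) If $\alpha<\alpha_\text{c}$, then $|u|\to m_*$ in probability conditioned on $M_t=0$. Moreover, $\mathscr W_\alpha(y)=\alpha(m_*-|y|)^2$, which has a kink at $y=0$ when $\alpha>0$.*

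*(c) There is $\Delta>0$, independent of $\alpha$, such that $P(|u|\le m_*-\Delta\mid M_t=0)\to1$ whenever $\alpha>\alpha_\text{c}$.*

*Proof.* Sum Eq. (4), with $A$ large, over the $N+1$ values of $u$. Since $\log N=o(L^{d-1})$, the large deviation principle for $u$ gives (a). Restricting the sum to closed sets shows that, given $M_t=0$, the variable $u$ concentrates on the minimizers of $V(u)+\alpha u^2$.

For $y\ge0$ and $|u|\le m_*$, Eq. (7) gives
$$
V(u)+\alpha(y-u)^2-\alpha(y-m_*)^2\ge(\alpha_\text{c}-\alpha)(m_*^2-u^2)+2\alpha y\,(m_*-u).
$$
If $\alpha<\alpha_\text{c}$, the right side is nonnegative, and at $y=0$ it vanishes only for $u=\pm m_*$. By symmetry this proves (b).

If $\alpha>\alpha_\text{c}$, the minimum of $V(u)+\alpha u^2$ is smaller than $\alpha m_*^2$. Every minimizer then has $|u|<m_*$ and $V(u)<2\alpha(m_*-|u|)$. By Eq. (6), $m_*-|u|>(c_1/2\alpha)^d$. This is a uniform gap for $\alpha\le4V(0)/m_*^2$. For larger $\alpha$, the inequality $\alpha u^2\le V(0)$ gives $|u|\le m_*/2$. This proves (c). ∎

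The order parameter therefore jumps when $\alpha_L$ crosses $\alpha_\text{c}$. By Eqs. (2) and (3), every such crossing time satisfies
$$
t_\text{c}(L)=\frac{1+o(1)}{2\lambda}\,\log L. \tag{8}
$$
For comparison, heat-bath dynamics on a torus of the same size mixes at time $[d+o(1)](\log L)/(2\lambda)$ [12]. The transition thus takes place after a fraction $1/d$ of this mixing time. It is discontinuous in every dimension, including those where the equilibrium transition has mean-field exponents.

***Exact threshold on the square lattice.*** For $d=2$ and free boundaries, the penalty is [9]
$$
V(u)=\min\big\{\tau,\sqrt{|\mathcal K|\,v}\big\},\qquad v=\frac{m_*-|u|}{2m_*}. \tag{9}
$$
The two branches describe a straight wall and a droplet in a corner. Here $\tau=2\beta_0+\log\tanh\beta_0$ is Onsager's surface tension, and $|\mathcal K|$ is the area of the Wulff shape [13]
$$\mathcal K=\{(x_1,x_2):\cosh x_1+\cosh x_2\le1+\cosh\tau\}.$$

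**Theorem 4.** *For $d=2$ and free boundaries, $\alpha_\text{c}=\tau/m_*^2$, so the transition occurs at*
$$
L\,m_t^2=2\chi\tau. \tag{10}
$$
*If $\alpha_L\to\alpha\in(\alpha_\text{c},\infty)$, then $u\to0$ in probability conditioned on $M_t=0$, and $\mathscr W_\alpha(y)=\tau$ in a neighborhood of $y=0$.*

*Proof.* If $x_1^2+x_2^2\le\tau^2$, then $x_1^{2n}+x_2^{2n}\le\tau^{2n}$ for all $n\ge1$. Expanding the hyperbolic cosines shows that $\mathcal K$ contains the disk of radius $\tau$, so $|\mathcal K|\ge\pi\tau^2$. Since $4\sqrt v\,(1-v)\le8/\sqrt{27}<\sqrt\pi$, we obtain
$$
V(u)\ge4\tau v(1-v)=\tau\,(1-u^2/m_*^2).
$$
Also, $V=\tau$ on an interval $[-u_1,u_1]$ with $u_1>0$, because $\sqrt{|\mathcal K|/2}>\tau$. Hence $\alpha_\text{c}=\tau/m_*^2$, and
$$
V(u)+\alpha(y-u)^2\ge\tau+(\alpha-\alpha_\text{c})u^2-2\alpha|y|.
$$
For $\alpha>\alpha_\text{c}$ and $y=0$, the only minimizer is therefore $u=0$. For small $|y|$, the right side exceeds $\tau$ when $|u|\ge u_1$. On $[-u_1,u_1]$ the minimum of the left side is $\tau$, attained at $u=y$. ∎

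The order parameter thus jumps from $0$ directly to $m_*$, and the kink appears with a nonzero slope discontinuity. For a heat-bath quench to infinite temperature, $\chi=1$ and $m_t=m_*e^{-t}$. With the Onsager–Yang formula for $m_*$, Eq. (10) becomes
$$
t_\text{c}(L)=\frac12\log\frac{L\,\big(1-\sinh^{-4}2\beta_0\big)^{1/4}}{2\,(2\beta_0+\log\tanh\beta_0)}. \tag{11}
$$
Doubling $L$ delays the transition by only $0.35$ updates per spin, a drift that is easy to miss in simulations.

***Conclusion.*** For disordering quenches of the nearest-neighbor Ising ferromagnet, the magnetization has no FTDPT at finite time in the thermodynamic limit. With free boundaries it has a first-order transition at the logarithmic time (8). The single-particle control problem of Ref. [3] describes this many-body transition exactly, once the quartic obstacle is replaced by the surface free energy.

Theorem 3 uses free boundaries only through the equilibrium large deviation principle and Eq. (6), so it carries over to periodic boundaries wherever these hold. We have not treated critical initial states, or quenches to $\beta\ge\beta_\text{c}$ or $\beta<0$. For $d\ge3$, we have not determined whether the jump starts from $u=0$.

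---

# Supplemental Material

We first list the published results that we use. We then establish the decay of $m_t$ and a concentration estimate for the initial state. The last two sections prove Theorems 1 and 2.

We write $B_n=[-n,n]^d\cap\mathbb Z^d$ and measure distances in the maximum norm. The shift is $(\theta_x\sigma)(x')=\sigma(x+x')$. Positive constants $c,C$ may depend on $d,\beta_0,\beta$ and $p$. An event is *negligible* if its probability is at most $\exp(-L^{d-1+c})$ for some $c>0$ and all large $L$.

## I. Results from the literature

**(R1) High temperature.** For $\beta<\beta_\text{c}$, the correlation $\pi[\sigma(0)\sigma(x)]$ decays exponentially, and so does the influence of boundary conditions [14]. For monotone dynamics this implies $\bar m_t\le Ce^{-ct}$, where $\bar m_t$ is the mean spin on $\mathbb Z^d$ at time $t$ after an all-plus start [15].

**(R2) Random-cluster representation** [16]. The measure $\mu_L$ is obtained by giving independent fair signs to the clusters of a Fortuin–Kasteleyn (FK) bond configuration $\omega$. The measure $\mu^+$ is obtained likewise from the infinite-volume FK measure $\phi$, except that the infinite cluster receives the sign $+$. In particular, $m_*=\phi(0\leftrightarrow\infty)$. Both $\phi$ and $\mu^+$ satisfy the FKG inequality. Given the bonds outside a box, the bonds inside follow an FK measure $\phi^\xi$ with some boundary condition $\xi$.

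**(R3) Low temperature.** For $\beta_0>\beta_\text{c}$ the following hold.

(i) The truncated two-point function of $\mu^+$ decays exponentially.

(ii) For every $\xi$ and every function $q\in[0,1]$ of the bonds in $B_{4K}$, we have $|\phi^\xi_{B_{16K}}(q)-\phi(q)|\le CK^{-d}$.

(iii) Let $\mathcal U$ be the event that at most one cluster of $\omega|_{B_{4K}}$ meets both $B_{2K}$ and the boundary of $B_{4K}$. Then $\phi(\mathcal U^c)\le Ce^{-cK}$.

For $d\ge3$, (i) is Theorem 1.1 of Ref. [17], and (ii) follows from its Proposition 1.5 by monotone coupling. Statement (iii) is due to Refs. [11,18]. For $d=2$, all three are standard consequences of planar duality and (R1).

**(R4) Cumulants** [19]. Let $S$ be a sum of at most $N$ variables bounded by $1$ in absolute value, which have a dependency graph of maximal degree less than $D$. Then the cumulants of $S$ obey $|\kappa_n|\le2^{n-1}n^{n-2}ND^{n-1}$.

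**(R5) Near-subadditivity** [20]. Suppose $a_{n+k}\le a_n+a_k+f(n+k)$, where $f\ge0$ is nondecreasing and $\sum_nf(n)/n^2<\infty$. Then $a_n/n$ has a limit in $[-\infty,\infty)$.

## II. Decay of the mean magnetization

We use the standard graphical construction and trace dependencies backward in time, as in Refs. [12,15,21]. Each update is a *mark* carrying an independent uniform variable $U\in[0,1]$. The new spin is $+1$ if $U\le p$. Using the same marks for all initial conditions preserves their order.

Consider sequences of marks at decreasing times in $(s,t]$. The first mark lies at $x$, and each later one lies at the site of its predecessor or at a neighbor of that site. Let $R(x;s,t)$ be the greatest length of such a sequence. The expected number of sequences of length $n$ is at most $[(2d+1)(t-s)]^n/n!$. With $c_0=e^2(2d+1)$, this gives
$$
P[R(x;s,t)\ge n]\le e^{-n}\qquad\text{for } n\ge c_0(t-s). \tag{S1}
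$$
The event $\{R(x;s,t)<n\}$ depends only on the marks in $(x+B_n)\times(s,t]$. On this event, $\sigma_t(x)$ is determined by those marks and by $\sigma_s$ on $x+B_n$.

**Lemma 1.** *There is $\lambda\in(0,1]$ with $\bar m_t=e^{-\lambda t+o(t)}$. For all $t\ge0$,*
$$
m_*e^{-t}\le m_t\le\bar m_t\le m_t\exp[C\log^{4d}(2+t)]. \tag{S2}
$$

This implies Eq. (2). It also gives $\bar m_t\le L^{o(1)}m_t$, uniformly for $t\le(\log L)^2$.

*Proof.* Let $X^\pm_t$ start from the two constant configurations. Let $\eta^\pm_t$ start from two colorings of one sample of $\phi$, which agree on finite clusters and have the sign $\pm$ on the infinite cluster. By monotonicity and symmetry,
$$
\bar m_t=P[X_t^+(0)\ne X_t^-(0)],\qquad m_t=P[\eta_t^+(0)\ne\eta_t^-(0)]\le\bar m_t .
$$
A disagreement persists as long as the site has no mark. Hence
$$m_t\ge m_*e^{-t},\qquad \bar m_t\ge e^{-t},\qquad \bar m_{t+s}\ge e^{-s}\bar m_t .$$

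Put $T=t+s$ and $\rho=\lceil c_0T\rceil$, and define
$$
\mathcal D=\{X_T^+(0)\ne X^-_T(0)\},\qquad \mathcal E=\{R(0;s,T)<\rho\},\qquad \Gamma=\{x\in B_\rho:X_s^+(x)\ne X_s^-(x)\}.
$$
By Eq. (S1), $P(\mathcal E^c)\le e^{-3T}$. Let $\mathcal D'$ be the event that the processes restarted at time $s$ from the constant configurations disagree at the origin at time $T$. Then $\mathcal D\subset\mathcal D'$ and $P(\mathcal D')=\bar m_t$. In particular, $\bar m_t$ is nonincreasing. The event $\mathcal D'$ is independent of the marks up to time $s$.

On $\mathcal D\cap\mathcal E$ the set $\Gamma$ is nonempty. Therefore
$$
\bar m_{t+s}\le|B_\rho|\,\bar m_s\bar m_t+e^{-3T}\le C(1+t+s)^d\,\bar m_s\bar m_t .
$$
By (R5) and monotonicity, $-t^{-1}\log\bar m_t$ converges. The limit $\lambda$ is positive by (R1) and at most $1$.

For the last inequality in Eq. (S2), it suffices to consider a large time $T$. We show that a disagreement at time $T$ typically stems from a small set of sites, on which $\eta^\pm$ can imitate $X^\pm$.

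Take $s=\log^2T$, $t=T-s$ and $\ell=\lceil c_0s\rceil$. Let $\mathcal F$ be the event that $R(x;0,s)<\ell$ for all $x\in B_\rho$ and that $|\Gamma|\le n(4\ell+1)^d$. Here $n$ is a constant to be chosen.

The first requirement fails with probability at most $|B_\rho|e^{-\ell}\le e^{-3s}$. If only the second fails, then $\Gamma$ contains $n$ sites at mutual distances greater than $2\ell$. For such sites the events $\{x\in\Gamma,\ R(x;0,s)<\ell\}$ are independent. Each has probability at most $\bar m_s\le Ce^{-cs}$. This case therefore has probability at most $(C|B_\rho|e^{-cs})^n$, which is below $e^{-3s}$ for $n=\lceil4/c\rceil$ and large $T$.

Since $\mathcal F$ is independent of $\mathcal D'$, for large $T$ we find
$$
P(\mathcal D\cap\mathcal E\cap\mathcal F)\ge\bar m_T-e^{-3T}-2e^{-3s}\bar m_t\ge\bar m_T/2 .
$$

Now fix marks in $\mathcal D\cap\mathcal E\cap\mathcal F$. The set $\Gamma+B_\ell$ has at most $Cs^{2d}$ sites. The FK sample is independent of the marks. By the FKG inequality, this set lies in the infinite cluster with probability at least $m_*^{Cs^{2d}}$.

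In that case $\eta_s^\pm=X_s^\pm$ on $\Gamma$, because the initial conditions agree within distance $\ell$ of $\Gamma$. The same equality holds on $B_\rho\setminus\Gamma$, because $X^-_s\le\eta^\pm_s\le X^+_s$. On $\mathcal E$ it follows that $\eta_T^\pm(0)=X_T^\pm(0)$, and on $\mathcal D$ these two spins differ. Hence $m_T\ge\frac12m_*^{Cs^{2d}}\bar m_T$. ∎

## III. Local observables in the initial state

Set $r=\lceil\log^3L\rceil$ and $\Lambda^\circ=\{x:x+B_r\subset\Lambda\}$. For either boundary condition, we regard $\Lambda$ here as a subset of $\mathbb Z^d$. The next estimate is strong enough to survive conditioning on macroscopic domain walls. Its proof uses coarse graining in the manner of Ref. [18].

**Lemma 2.** *Let $g$ depend only on the spins in $B_r$, with $|g|\le1$, $g(-\sigma)=-g(\sigma)$ and $\mu^+(g)=0$. Then for large $L$, uniformly in $g$,*
$$
\mu_L\Big(\Big|\sum_{x\in\Lambda^\circ}g(\theta_x\sigma)\Big|>CL^{-1/16}N\Big)\le\exp(-L^{d-1/2}). \tag{S3}
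$$

*Proof.* Put $K=\lfloor L^{1/(4d)}\rfloor$ and $\delta=L^{-1/16}$. For large $L$ we have $r\le K$. A *block* is a set $z+B_K$ with $z\in(2K+1)\mathbb Z^d$ and $z+B_{16K}\subset\Lambda$. There are at most $n=N/|B_K|$ blocks, and they cover all but $CKL^{d-1}\le\delta N$ sites.

Let $F=\sum_{x\in B_K}g\circ\theta_x$. Call the block at $z$ *bad* if $|F(\theta_z\sigma)|>\delta|B_K|$. This event depends only on the spins in $z+B_{2K}$. Since $g$ is odd, it is invariant under reversing all of them.

*One block in the plus phase.* Flipping one spin changes $F$ by at most $2|B_r|$. Hence both functions $|B_r|\sum_{x\in B_{2K}}\sigma(x)\pm F$ are increasing. Their covariance under $\mu^+$ is nonnegative by the FKG inequality, a device due to Newman [22]. Together with (R3)(i), this gives $\operatorname{Var}_{\mu^+}F\le C|B_r|^2K^d$. Since $\mu^+(F)=0$, Chebyshev's inequality yields
$$
\mu^+(\text{bad})\le\frac{Cr^{2d}}{\delta^2K^d}=o(\delta). \tag{S4}
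$$

*Conditioning on the bonds.* On $\mathcal U$, every cluster of $\omega|_{B_{4K}}$ that meets $B_{2K}$ avoids the boundary of $B_{4K}$, with at most one exception. Let $q(\omega)$ be the probability that the block at the origin is bad when the exceptional cluster, if present, has the sign $+$ and the others have independent fair signs. By reversal invariance, the sign $-$ gives the same probability. Off $\mathcal U$, set $q=1$.

The function $q$ depends only on the bonds in $B_{4K}$. On $\mathcal U$ it equals the conditional probability of a bad block given $\omega$, both in finite volume and for $\mu^+$. By Eq. (S4) and (R3)(iii), $\phi(q)=o(\delta)$. By (R3)(ii), for large $L$,
$$
\sup_\xi\phi^\xi_{B_{16K}}(q)\le\delta. \tag{S5}
$$

*Many blocks.* Divide the blocks into $17^d$ classes such that the boxes $z+B_{16K}$ within a class are disjoint. Fix a class, and let $Z$ be its number of bad blocks. Write $q_z$ and $\mathcal U_z$ for the translates of $q$ and $\mathcal U$.

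Condition on $\omega$, and on the signs of all clusters that are not contained in the interior of one of the boxes $z+B_{4K}$ of this class. The blocks for which $\mathcal U_z$ holds are then bad independently, with probabilities $q_z(\omega)$. Each remaining block contributes at most a factor $e\le1+2q_z$ to $e^Z$. Thus
$$
\mathbb E\,e^Z\le\mathbb E\prod_z(1+2q_z)\le(1+2\delta)^n .
$$
In the last step we conditioned successively on the bonds outside each box $z+B_{16K}$ and used Eq. (S5). It follows that $P(Z\ge3\delta n)\le e^{-\delta n}$.

Except with probability $17^de^{-\delta n}$, there are thus at most $3\cdot17^d\delta n$ bad blocks. The bad blocks, the other blocks and the uncovered sites then each contribute at most $C\delta N$ to the sum. Finally, $\delta n\ge cL^{d-5/16}$, which gives Eq. (S3). ∎

## IV. Derivation of the joint distribution

### A. Conditional mean

For $x\in\Lambda^\circ$, define
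$$
Y_x=\sigma_t(x)\,\mathbf 1\{R(x;0,t)<r\},\qquad S=\sum_{x\in\Lambda^\circ}Y_x .
$$
Given $\sigma_0$, the variable $Y_x$ depends only on the marks in $x+B_r$. It coincides with the corresponding variable for the dynamics on $\mathbb Z^d$, started from any extension of $\sigma_0$.

Put $D=(4r+1)^d$. Given $\sigma_0$, the $Y_x$ have a dependency graph of maximal degree less than $D$. Moreover, $\Lambda^\circ$ splits into at most $D$ classes in which the boxes $x+B_r$ are disjoint.

Since $t\le\log^2L$, Eq. (S1) gives $P[Y_x\ne\sigma_t(x)]\le e^{-r}$ for large $L$. These events depend only on the marks and are independent within a class. Their number $Z$ in one class obeys $\mathbb Ee^Z\le\exp(2Ne^{-r})\le2$. Their total number therefore exceeds $NL^{-3/4}$ with probability at most $2D\exp(-NL^{-3/4}/D)$. Since $|\Lambda\setminus\Lambda^\circ|\le CrL^{d-1}$, we have
$$
|M_t-S|\le2NL^{-3/4} \tag{S6}
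$$
outside a negligible event that depends only on the marks.

On $\mathbb Z^d$, let $f(\sigma)=\mathbb E[Y_0\mid\sigma_0=\sigma]$. This function is odd and depends only on the spins in $B_r$. It satisfies
$$|f|\le\bar m_t+e^{-r},\qquad |\mu^+(f)-m_t|\le e^{-r}.$$
By Eq. (S2), $e^{-r}\le m_t$ for large $L$. Hence
$$
g(\sigma)=f(\sigma)-\frac{\mu^+(f)}{m_*}\,\sigma(0)
$$
is odd, has mean zero under $\mu^+$, and obeys $|g|\le C\bar m_t$.

We apply Lemma 2 to $g/(C\bar m_t)$ and use $\mathbb E[S\mid\sigma_0]=\sum_{x\in\Lambda^\circ}f(\theta_x\sigma_0)$. Outside a negligible set of initial configurations,
$$
\Big|\mathbb E[S\mid\sigma_0]-\frac{m_t}{m_*}M_0\Big|\le CN\big(\bar m_tL^{-1/16}+r/L+e^{-r}\big)\le N\big(m_tL^{-1/20}+L^{-3/4}\big). \tag{S7}
$$
The last step uses Lemma 1. We call $\sigma_0$ *regular* if it satisfies Eq. (S7). So far we have made no assumption on $\alpha_L$.

### B. Gaussian fluctuations

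For the rest of this section, assume $\alpha_L\le L^{1/20}$. Then $m_t\le CL^{-1/2+1/40}$. By Lemma 1, $t\to\infty$ and $D\bar m_t\to0$. Put
$$
b=NL^{-1/2},\qquad \zeta=\frac{M_t-m_tM_0/m_*}{b},
$$
so that $b^2/N=L^{d-1}$ and $\zeta^2/(2\chi)=\alpha_L(y-u)^2$. The right sides of Eqs. (S6) and (S7) are $o(b)$.

Fix any sequence of regular configurations $\sigma_0$. In this subsection and the next, probabilities are conditioned on $\sigma_0$.

Compare $Y_x$ with the spin at $x$ of a stationary process on $\mathbb Z^d$ driven by the same marks. By monotonicity, the two differ with probability at most $\bar m_t+e^{-r}$. Consequently,
$$
\operatorname{Cov}(Y_x,Y_{x'})=\pi[\sigma(x)\sigma(x')]+O(\bar m_t).
$$
This covariance vanishes exactly when $|x-x'|>2r$. Summing over the remaining pairs and using (R1), we find
$$\operatorname{Var}S=N\,[\chi+o(1)+O(D\bar m_t)]=N\,[\chi+o(1)].$$

For fixed $a\in\mathbb R$, put $h=aL^{-1/2}$. Since $D|h|\to0$, (R4) shows that the cumulant series of $S$ converges at $h$. Its terms of order three and higher sum to $O(ND^2|h|^3)=o(L^{d-1})$. Therefore
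$$
L^{1-d}\log\mathbb E\exp\Big[aL^{d-1}\,\frac{S-\mathbb ES}{b}\Big]\to\frac{\chi a^2}{2}.
$$
By the Gärtner–Ellis theorem, $(S-\mathbb ES)/b$ satisfies a large deviation principle with speed $L^{d-1}$ and rate function $z^2/(2\chi)$. By Eqs. (S6) and (S7), so does $\zeta$.

### C. Individual values of the magnetization

Let $j=j_L$ be even integers, and suppose that the value of $\zeta$ at $M_t=j$ converges to $z\in[-\infty,\infty]$. We claim that
$$
-L^{1-d}\log P(M_t=j)\to z^2/(2\chi). \tag{S8}
$$
The upper bound on the probability follows from Sec. IV B. It remains to prove the lower bound for finite $z$.

Let $p_0=\min p>0$. A mark with $U<p_0$ produces $+1$ whatever the configuration, and one with $U>1-p_0$ produces $-1$. Call a site *loose* if, during $(t-1,t]$, it has exactly one mark, this mark is of one of these two types, and its neighbors have no marks.

Each site is loose with probability at least $2p_0e^{-2d-1}$. These events are independent at mutual distances of at least three. The number $n$ of loose sites is therefore at least $cN$, except with probability $e^{-cN}$.

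Condition on the set of loose sites and on all the marks, except for the values $U$ of the last marks at the loose sites. The final spins at the loose sites are then independent fair signs, and all other final spins are fixed. Thus $M_t=G+\Sigma$, where $G$ is fixed and $\Sigma$ is a sum of $n$ fair signs. The integer $j-G$ has the parity of $n$. The distribution $w$ of $\Sigma$ satisfies
$$
\frac{w(i+2)}{w(i)}=\frac{n-i}{n+i+2}.
$$

Fix $H\ge1$ and $\eta\in(0,1)$. Suppose $n\ge cN$, $|i|\le Hb$ and $|i-(j-G)|\le\eta b$. Since $b=o(N)$, multiplying these ratios gives, for large $L$,
$$w(i)\le e^{CH\eta L^{d-1}}w(j-G).$$
Hoeffding's inequality gives $P(|\Sigma|>Hb)\le2e^{-H^2L^{d-1}/2}$. Summing over $i$ and averaging, we obtain
$$
P(|M_t-j|\le\eta b)\le(N+1)\,e^{CH\eta L^{d-1}}P(M_t=j)+2e^{-H^2L^{d-1}/2}+e^{-cN}.
$$
By Sec. IV B, the left side is at least $\exp\{-[z^2/(2\chi)+o(1)]L^{d-1}\}$. Choose $H$ with $H^2>z^2/\chi$, so that the last two terms are exponentially smaller than this. Letting $L\to\infty$ and then $\eta\to0$ proves Eq. (S8).

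### D. Proof of Theorem 1

Take any sequence of values $(u,y)$. It suffices to prove Eq. (4) along subsequences on which $V_L(u)$ converges in $[0,\infty]$ and $\zeta$ converges to some $z\in[-\infty,\infty]$.

If $V_L(u)\to\infty$, both minima in Eq. (4) eventually equal $A$, because $P(u,y)\le P(u)$.

Otherwise $P(u)\ge\exp[-O(L^{d-1})]$, so the irregular configurations remain negligible after conditioning on $u$. Equation (S8) holds along every sequence of regular configurations with this magnetization, and hence uniformly over them. Averaging gives $-L^{1-d}\log P(y\mid u)\to z^2/(2\chi)$. Adding $V_L(u)$ proves Eq. (4). ∎

## V. Early times

We first show that for all $t\ge0$,
$$
P(M_t=0)\ge\exp[-C(1+t)L^{d-1}]. \tag{S9}
$$
Cut $\Lambda$ into two mirror-image halves by removing at most $2L^{d-1}$ bonds. The measure $\mu_L$ is at least $e^{-4\beta_0L^{d-1}}$ times the product of the Gibbs measures of the halves. With probability at least $e^{-4tL^{d-1}}$, no endpoint of a removed bond has a mark up to time $t$.

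Under the product measure and conditioned on this event, the two halves evolve independently. Their final magnetizations have the same symmetric distribution $\nu$. By the Cauchy–Schwarz inequality, they cancel with probability $\sum_k\nu(k)^2\ge1/(N+1)$. This proves Eq. (S9). At $t=0$ it gives $V_L(0)\le C$.

*Proof of Theorem 2.* By passing to subsequences, it suffices to treat two cases.

Suppose first that $\alpha_L\le L^{1/20}$. There are at most $(N+1)^2$ pairs $(u,y)$, and $\alpha_L\varepsilon^2\to\infty$. Theorem 1 therefore gives the first limit in Eq. (5). Applied at $u=y=0$, it also gives $P(M_t=0)\ge e^{-CL^{d-1}}$. Since $y=0$ when $M_t=0$, dividing these bounds gives the second limit.

Suppose now that $\alpha_L>L^{1/20}$, so that $m_t^2\ge cL^{-1+1/20}$. The right sides of Eqs. (S6) and (S7) are then $o(m_tN)$. Outside a negligible event, $|y-u|>\varepsilon$ thus implies
$$|S-\mathbb E[S\mid\sigma_0]|\ge\varepsilon m_tN/2 .$$
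We apply Hölder's inequality over the at most $D$ classes of Sec. IV A, and Hoeffding's lemma within each class. For all real $h$ this gives
$$
\mathbb E\big[e^{h(S-\mathbb E[S\mid\sigma_0])}\,\big|\,\sigma_0\big]\le e^{DNh^2/2}.
$$
The deviation above therefore has probability at most $2\exp[-\varepsilon^2m_t^2N/(8D)]$. Since $D$ is at most a power of $\log L$, the event $|y-u|>\varepsilon$ is negligible. This is the first limit in Eq. (5). The second follows on dividing by Eq. (S9), because $t\le\log^2L$. ∎
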